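\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm, algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vh}{\widehat{\mathcal{V}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{\bf Regression on sparsely observed Gaussian curves with self-selected visits and measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar-on-function regression on Gaussian curves with Lipschitz mean and covariance. Each subject has a bounded number of appointments and keeps each one with an unknown probability that depends on the time, the response and the current value of the curve. Missed appointments leave no record. If attendance depends on the \emph{measured} value, Gaussian error included, we estimate the slope at exactly the minimax rate of a study with full attendance. The attendance function needs no smoothness in time or value and may vanish on most values. We ask only for a lower bound on average attendance and a Lipschitz condition in the response. If attendance depends on the \emph{true} value instead, no estimator is uniformly consistent under the same conditions. With two appointments per subject, the best rate is then logarithmic even for attendance functions that are smooth, bounded away from zero and free of the response.
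\end{abstract}

\section{Introduction}\label{sec:intro}

In scalar-on-function regression (SoFR), a real response $Y$ is explained by a random curve $X$ on $\mathbb{T}=[0,1]$ through
\begin{equation}\label{eq:model}
Y=\mu_Y+\int\beta(X-\mu_X)+\sigma_\varepsilon\varepsilon ,
\end{equation}
where $\mu_X$ and $\mu_Y$ are the means and $\beta\in L^2(\mathbb{T})$ is the slope. Throughout, $X$ is Gaussian and $\varepsilon$ is an independent standard normal variable. Put
\[
v_A(s,t)=\cov\{X(s),X(t)\},\qquad v_C(t)=\cov\{Y,X(t)\},\qquad \sigma_Y^2=\var(Y),
\]
and let $\V$ be the integral operator with kernel $v_A$, so that $\V\beta=v_C$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for norms of functions, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm.

\subsection{Sparsity, measurement errors and self-selection}

In longitudinal studies each curve is seen a few times and with error. The principal component method of \citet{YMWa,YMWb} and the partial least squares method PLEASS of \citet{ZL} both pool the subjects to estimate $\mu_X$, $v_A$ and $v_C$, and then invert $\V$. Pooling is valid when the visit times are independent of the curves. Yet, as \citet{ZL} point out, the data are sparse partly because patients decide for themselves when to come. Those authors end by speculating that estimators of likelihood type might still recover the covariance structure when missingness is related to the unobserved values. We examine this question for two basic mechanisms and obtain opposite answers.

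A subject has $L$ appointments at independent times $T_1,\ldots,T_L$ with density $f$. This schedule is independent of $(X,Y)$. The value that would be measured at $T_\ell$ is
\[
W_\ell=X(T_\ell)+\sigma_e e_\ell ,
\]
where the $e_\ell$ are standard normal and independent of everything else. Given all these variables, the appointments are kept independently, the $\ell$th with probability
\begin{align}
&g(T_\ell,W_\ell,Y) &&\text{(selection on the measured value), or} \tag{M}\label{eq:M}\\
&g(T_\ell,X(T_\ell),Y) &&\text{(selection on the true value).} \tag{T}\label{eq:T}
\end{align}
For each of $n$ independent subjects we observe $Y$ and the pairs $(T_\ell,W_\ell)$ at kept appointments, which we call visits. We see neither $L$ nor the missed times. The attendance function $g$, the density $f$, the law of $L$ and $\sigma_e$ are unknown. For example, \eqref{eq:M} covers a reading that is recorded only when it exceeds an unknown, time-varying threshold. Mechanism \eqref{eq:T} describes a patient who responds to an underlying state of health that the clinic measures imperfectly.

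\subsection{Earlier work}

For non-informative designs, minimax rates in SoFR were obtained recently by \citet{YanYaoA,YanYaoB}. Work on informative designs for curves has mainly taken two routes. On the first, visits or dropout depend on the \emph{observed} history, which permits inverse intensity weighting \citep{SKY} or likelihood inference \citep{AHO}. On the second, visits are tied to latent variables by a link of specified form \citep{DMS,WXL,XZLG}.

For vectors of fixed length, \eqref{eq:M} is known as self-censoring. \citet{Brown} treated normal outcomes of which one is always observed. \citet{LMST} proved identification under positivity and completeness conditions, and their estimators use parametric working models. \citet{BDGW} gave finite-sample bounds for Gaussian vectors when the censoring sets are known. The idea that one outcome can reveal the censoring of another comes from this literature. For arbitrary mechanisms with observation probabilities bounded below, \citet{MVBWS} found logarithmic rates for a Gaussian mean.

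Curves bring further difficulties. No time point is seen twice, $g$ may change arbitrarily from one time to the next, and any bias is amplified when $\V$ is inverted. We know of no earlier minimax rate for SoFR under either mechanism with $g$ unspecified.

Our method for \eqref{eq:M} never estimates $g$. It compares two visits of one subject with two visits of different subjects whose responses nearly agree. The attendance function cancels from the odds between these two kinds of pair, which leaves an exact logistic model. We fit that model on very small cells, remove the bias of the fits and invert the estimated covariance. Under the conditions of Section~\ref{sec:theory}, this confirms the speculation of \citet{ZL} for \eqref{eq:M}, with no loss in rate. For \eqref{eq:T} we show that no method can do the same.

Section~\ref{sec:method} constructs the estimators, Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusion} discusses their limits. The assumptions and all proofs are in Appendix~\ref{app}.

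\section{Methodology}\label{sec:method}

This section concerns \eqref{eq:M}. The integer $M$ is the bound appearing in conditions \ref{C1}--\ref{C4}; in particular $L\le M$.

\subsection{Contrasting two kinds of pair}

Given $Y=y$, the curve has mean $\alpha(t)+\gamma(t)y$ and covariance $r(s,t)$, and a measurement at $t$ has variance $\tau(t)$, where
\[
\gamma=v_C/\sigma_Y^2,\quad \alpha=\mu_X-\mu_Y\gamma,\quad r(s,t)=v_A(s,t)-\sigma_Y^2\gamma(s)\gamma(t),\quad \tau(t)=r(t,t)+\sigma_e^2 .
\]
Let $\phi_t(w\mid y)$ and $\phi_{s,t}(w,w'\mid y)$ be the normal densities of one and of two measurements before selection, and let $\phi_Y$ be the density of $Y$. Choose $B=B(M)$ so that $\int_{|w|>B}\phi_t(w\mid y)\,\dd w\le 1/(2M)$ for all $t$ and $|y|\le1$. Algorithm~\ref{alg} turns the data into labelled records.

\begin{algorithm}[t]
\caption{Construction of records $(D,s,t,w,w',y)$}\label{alg}
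\begin{algorithmic}
\State Place the visits of each subject at random into distinct slots among $2M$ slots.
\State Divide $[-1,1]$ into $\lceil n^{2/3}\rceil$ equal response classes.
\For{each $i\le n/4$ with $|Y_i|\le 1$}
\State Take as partner the first unused subject $i'>n/4$ in the response class of $i$.
\State Toss a fair coin $D\in\{0,1\}$. Set $y=Y_i$ and read $(s,w)$ from slot 1 of $i$.
\State Read $(t,w')$ from slot 2 of $i$ if $D=1$, and from slot 1 of $i'$ if $D=0$.
\State Keep the record if neither slot is empty and $|w|,|w'|\le B$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\kappa_1=\E L/(2M)$ and $\kappa_2=\E\{L(L-1)\}/\{2M(2M-1)\}$. Suppose that partners had exactly equal responses. On $|w|,|w'|\le B$, $|y|\le1$, a record would then have sub-probability density
\begin{equation}\label{eq:density}
\tfrac12 f(s)f(t)\,g(s,w,y)\,g(t,w',y)\,\phi_Y(y)\times
\begin{cases}
\kappa_2\,\phi_{s,t}(w,w'\mid y), & D=1,\\
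\kappa_1^2\,\phi_s(w\mid y)\,\phi_t(w'\mid y), & D=0.
\end{cases}
\end{equation}
Write $z=w-\alpha(s)-\gamma(s)y$, $z'=w'-\alpha(t)-\gamma(t)y$, $r=r(s,t)$ and $\Delta=\tau(s)\tau(t)-r^2$. The log-odds of $D=1$ are
\begin{equation}\label{eq:logodds}
\log\frac{\kappa_2}{\kappa_1^2}+\frac12\log\frac{\tau(s)\tau(t)}{\Delta}
+\frac r\Delta\left\{zz'-\frac{rz^2}{2\tau(s)}-\frac{rz'^2}{2\tau(t)}\right\}
=\vt(s,t)^\top\bm q ,
\end{equation}
where $\bm q$ lists the ten monomials of degree at most two in $(w,w',y)$. Both $f$ and $g$ have disappeared. This cancellation is the invariance of a pair correlation function under independent thinning \citep{BMW}. It is also related to the pairwise likelihood of \citet{LiangQin}. Fitting a density ratio by logistic regression follows \citet{Qin} and \citet{GH}.

The coefficients $\vt(s,t)$ determine all that we need. The Hessian of \eqref{eq:logodds} in $(w,w')$, and its inverse when $r\neq0$, are
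\begin{equation}\label{eq:hessian}
\mathbf H=\frac r\Delta\begin{bmatrix}-r/\tau(s)&1\\1&-r/\tau(t)\end{bmatrix},
\qquad
\mathbf H^{-1}=\begin{bmatrix}\tau(s)&\tau(s)\tau(t)/r\\ \tau(s)\tau(t)/r&\tau(t)\end{bmatrix}.
\end{equation}
So if $r\ne0$, then $\tau(s)=(\mathbf H^{-1})_{11}$, and $\alpha(s)+\gamma(s)y$ is the first coordinate of the saddle point of \eqref{eq:logodds} in $(w,w')$. For every $r$, zero included,
\begin{equation}\label{eq:r}
r=\frac{2H_{12}\,\tau(s)\tau(t)}{1+\{1+4H_{12}^2\,\tau(s)\tau(t)\}^{1/2}} .
\end{equation}
Continuity guarantees that pairs with $r\ne0$ are plentiful. By the Cauchy--Schwarz inequality and \ref{C2}, $r(t,t)\ge v_A(t,t)\sigma_\varepsilon^2/\sigma_Y^2\ge M^{-3}$. Hence there is an integer $R=R(M)$ such that
\begin{equation}\label{eq:band}
r(s,t)\ge M^{-3}/2\quad\text{whenever }|s-t|\le 1/R .
\end{equation}

\subsection{Estimation of the covariance structure}\label{sec:cov}

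Because $g$ may be rough in time, a local fit has a bias of the order of its window. We therefore use windows of width close to $n^{-1/2}$. Fix $\epsilon\in(0,1/4)$ and put
\[
N=R\lceil n^{1/2-\epsilon}\rceil,\qquad K=\lceil1/\epsilon\rceil,\qquad m=\lfloor c_0n/N^2\rfloor ,
\]
with $c_0=c_0(M,\epsilon)>0$ small. Split $\mathbb{T}$ into equal bins $I_1,\ldots,I_N$ with midpoints $t_j$, and group them into $R$ blocks of $N/R$ consecutive bins. Let $j\circ k$ be the bin in the block of $j$ whose position there equals the position of $k$ in its own block. A record lies in cell $(j,k)$ if $(s,t)\in I_j\times I_k$.

To each pair $(j,k)$ allot $Km$ records from each of the cells $(j,k)$, $(j,j\circ k)$ and $(k,k\circ j)$. Take the records in subject order and use none twice. Each cell receives at most $2R+1$ requests. If records or partners run out, all estimators are set to zero.

The second and third cells lie in the band \eqref{eq:band}. By \eqref{eq:hessian} and \eqref{eq:r}, the values of $\vt$ at the three cell centres therefore determine
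\begin{equation}\label{eq:target}
\big(\alpha(t_j),\ \gamma(t_j),\ \tau(t_j),\ r(t_j,t_k),\ \gamma(t_j)\gamma(t_k)\big)
\end{equation}
through an explicit formula. The formula is smooth on the open set where the last two Hessians are invertible with $(\mathbf H^{-1})_{11}>0$. Under \ref{C1} and \ref{C2} the true coefficients stay in a compact subset of that set. Multiplying by a smooth cut-off equal to one on this subset gives a smooth, compactly supported map $F:\mathbb{R}^{30}\to\mathbb{R}^5$.

Let $\hat\vt_l\in\mathbb{R}^{30}$ collect the three logistic regressions of $D$ on $\bm q$, fitted by maximum likelihood to the first $l$ allotted records of each cell. If a maximizer does not exist or is not unique, read $F(\hat\vt_l)$ as zero. Following the generalized jackknife \citep{SGO}, take the weights $\omega_1,\ldots,\omega_K$ with $\sum_i\omega_i=1$ and $\sum_i\omega_i i^{-b}=0$ for $b=1,\ldots,K-1$. Estimate \eqref{eq:target} by
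\begin{equation}\label{eq:jack}
(\hat\alpha_{jk},\hat\gamma_{jk},\hat\tau_{jk},\hat r_{jk},\hat\Gamma_{jk})=\sum_{i=1}^K\omega_iF(\hat\vt_{im}).
\end{equation}
Let $\bar Y$ and $s_Y^2$ be the sample mean and variance of the responses. For $s\in I_j$ and $t\in I_k$, set
\begin{align*}
\hat\mu_X(s)&=N^{-1}\sum_{l=1}^N(\hat\alpha_{jl}+\bar Y\hat\gamma_{jl}), &
\hat v_C(s)&=s_Y^2N^{-1}\sum_{l=1}^N\hat\gamma_{jl},\\
\hat v_A(s,t)&=\hat r_{jk}+s_Y^2\hat\Gamma_{jk}, &
\hat\sigma_e^2&=N^{-1}\sum_{l=1}^N(\hat\tau_{ll}-\hat r_{ll}).
\end{align*}
The three step functions are noisy but almost unbiased. They are meant to be smoothed afterwards.

\subsection{Estimation of the slope}

Let $\varphi_1=1$ and $\varphi_j(t)=\sqrt2\cos\{\pi(j-1)t\}$ for $j\geq2$. Let $P_J$ project onto the span of $\varphi_1,\ldots,\varphi_J$. With $\mathcal S$ the operator with kernel $\{\hat v_A(s,t)+\hat v_A(t,s)\}/2$, put $\Vh=P_J\mathcal SP_J$ and $\hat c=P_J\hat v_C$. If $(\hat\lambda_k,\hat\psi_k)$ are the eigenpairs of $\Vh$, our estimator with threshold $\lambda>0$ is
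\begin{equation}\label{eq:betahat}
\hat\beta=\sum_{k:\,|\hat\lambda_k|>\lambda}\hat\lambda_k^{-1}\hat\psi_k\int\hat\psi_k\hat c .
\end{equation}

\section{Asymptotic properties}\label{sec:theory}

The results rest on conditions \ref{C1}--\ref{C4} in Appendix~\ref{app}. Condition \ref{C1} bounds the schedule and requires that some subjects have at least two appointments. Condition \ref{C2} asks for Lipschitz $\mu_X$, $v_A$ and $v_C$ and for variances bounded above and below. Condition \ref{C3} bounds average attendance from below and makes $\sqrt g$ Lipschitz in $y$. Condition \ref{C4} is a source condition of order $\nu>0$ on $\beta$, together with a decay condition of order $a\ge2$ on $\V$.

All $O_p$ bounds are uniform over the models satisfying the stated conditions. Infima run over all estimators $\tilde\beta$, randomized ones included.

The first theorem says that, under \eqref{eq:M}, the estimators of Section~\ref{sec:cov} behave like observations of their targets in white noise of level $n^{-1/2}$.

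\begin{Theorem}\label{thm:noise}
Assume \eqref{eq:M} and \ref{C1}--\ref{C3}. Let $h$ be $\mu_X$, $v_C$ or $v_A$, and let $d\in\{1,2\}$ be its number of arguments. On a possibly enlarged probability space,
\[
\|\hat h-h-\xi_h\|_\infty=O_p(n^{-1/2+\epsilon}).
\]
Here $\xi_h$ is a step function whose $N^d$ values are independent, centred and bounded by $C$, with variances at most $CN^d/n$, where $C=C(M,\epsilon)$. In particular,
\begin{equation}\label{eq:white}
\E\Big(\int\xi_h\psi\Big)^2\le C\|\psi\|_2^2/n\qquad\text{for all }\psi\in L^2(\mathbb{T}^d).
\end{equation}
Moreover $\hat\sigma_e^2-\sigma_e^2=O_p(n^{-1/4})$.
\end{Theorem}

\begin{Corollary}\label{cor}
Keep the setting of Theorem~\ref{thm:noise}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $h$ lies in a H\"older ball of order $b\ge1$ and that $\epsilon\le d/(4b+2d)$. Then a projection of $\hat h$ onto piecewise polynomials has $L^2$ error $O_p(n^{-b/(2b+d)})$.
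\item The averages of $\hat h$ over a grid of mesh $1/\lceil n^{1/6}\rceil$ have uniform error $O_p(n^{-1/6})$.
\end{enumerate}
\end{Corollary}

The rates in (i) are the usual ones for smoothing in $d$ variables. Part (ii) and $\hat\sigma_e^2$ supply the four consistent inputs that \citet[Remark~2]{ZL} ask for in PLEASS. For the slope we obtain the exact minimax rate, with no logarithmic factor.

\begin{Theorem}\label{thm:slope}
Fix $a\ge2$ and $\nu>0$, and put $\rho_n=n^{-a\nu/(2a\nu+2a+1)}$.
\begin{enumerate}[label=(\roman*)]
\item Assume \eqref{eq:M} and \ref{C1}--\ref{C4}. Take $\epsilon<1/(4a\nu+4a+2)$, $J=\lceil n^{1/(2a\nu+2a+1)}\rceil$ and $\lambda=J^{-a}$. Then $\|\hat\beta-\beta\|_2=O_p(\rho_n)$.
\item If $M$ is large enough, there is $c>0$ such that
\[
\liminf_{n\to\infty}\,\inf_{\tilde\beta}\,\sup\,\Pr(\|\tilde\beta-\beta\|_2\ge c\rho_n)\ge1/2,
\]
where the supremum is over the models satisfying \ref{C1}--\ref{C4} with $g\equiv1$.
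\end{enumerate}
\end{Theorem}

Part (ii) is a standard bound for non-informative designs. We include it to have the benchmark on the same class. Now remove the measurement error from the argument of $g$ and change nothing else.

\begin{Theorem}\label{thm:true}
Assume \eqref{eq:T}. Fix $a\ge2$ and $\nu>0$, and let $M$ be large enough in terms of $a$ and $\nu$.
\begin{enumerate}[label=(\roman*)]
\item For every schedule satisfying \ref{C1}, with the supremum over \ref{C2}--\ref{C4},
\[
\liminf_{n\to\infty}\,\inf_{\tilde\beta}\,\sup\,\Pr(\|\tilde\beta-\beta\|_2\ge 1/4)\ge1/2 .
\]
\item Let $L\equiv2$ and $f\equiv1$, and fix an integer $k_0$. Restrict the supremum further to functions $g=g(t,x)$ that are free of $y$, take values in $[1/4,3/4]$, and have all partial derivatives of orders $1,\ldots,k_0$ bounded by one. Then for some $\kappa<\infty$,
\[
\liminf_{n\to\infty}\,\inf_{\tilde\beta}\,\sup\,\Pr\{\|\tilde\beta-\beta\|_2\ge(\log n)^{-\kappa}\}\ge1/2 .
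\]
If $a$ is an even integer, one may also require the $j$th eigenvalue of $\V$ to lie between $j^{-a}/M$ and $Mj^{-a}$ for all $j$.
\item Under \ref{C1}, \ref{C2}, \ref{C4} and $g\ge1/M$, some estimator has $L^2$ error $O_p\{(\log n)^{-\nu/(1+\nu)}\}$.
\end{enumerate}
\end{Theorem}

By (ii) and (iii), the minimax rate over the class in (ii) lies between two powers of $1/\log n$. Under \eqref{eq:M}, the same curves and the same attendance functions allow the rate $\rho_n$. The lower bounds remain true if the missed appointments are disclosed.

\begin{Remark}
Part (i) uses constant curves and resembles the impossibility of learning a normal law under arbitrary unknown truncation \citep{KTZ}. Part (ii) shows that the obstruction is not an artefact of degenerate curves or rough $g$. For $a=2$, its least favourable curves are small perturbations of a demeaned Brownian motion with a random intercept. As in deconvolution \citep{Fan}, Gaussian error erases a fast oscillation of $g(t,\cdot)$ from any single visit. But true values at two nearby times are almost in phase. The oscillation therefore survives in pairs of visits, where it can be tuned to imitate a change of covariance.
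\end{Remark}

\section{Conclusion and discussion}\label{sec:conclusion}

For Gaussian curves, the cost of self-selected visits depends on whether the measurement error enters before or after the selection. If it enters before, a conditional likelihood removes an essentially arbitrary attendance function, and the minimax rate for the slope is unchanged. If it enters after, no polynomial rate is attainable over the same class, so faster rates require further assumptions.

Our results have several limits. Gaussianity is used in an essential way. The estimator is built for its rate: it uses little of each subject's data, its tuning involves $M$, $a$ and $\nu$, and we have not studied it numerically. Under \eqref{eq:T} we have not determined the power of the logarithm. Theorem~\ref{thm:true}(ii) is proved for two appointments, and we do not know whether three or more restore a polynomial rate when $g$ is smooth and the curves are non-degenerate.

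\appendix

\section{Technical details: assumptions, lemmas, and proofs}\label{app}

Fix an integer $M\ge2$. In addition to the Gaussian model of Section~\ref{sec:intro}, we use the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $L\le M$, $\Pr(L\ge2)\ge1/M$ and $1/M\le f\le M$.
\item\label{C2} The functions $\mu_X$, $v_A$ and $v_C$ are bounded by $M$ and $M$-Lipschitz, and $|\mu_Y|\le M$. The variances $\sigma_Y^2$, $\sigma_\varepsilon^2$, $\sigma_e^2$ and $v_A(t,t)$, $t\in\mathbb{T}$, lie in $[1/M,M]$.
\item\label{C3} The function $g$ is measurable with values in $[0,1]$. For all $t$ and $|y|\le1$, an appointment at $t$ is kept with probability at least $1/M$ given $Y=y$. For all $t$ and $w$, the map $y\mapsto g(t,w,y)^{1/2}$ is $M$-Lipschitz on $[-1,1]$.
\item\label{C4} $\beta=\V^\nu u$ with $\|u\|_2\le M$. With $\bar\nu=\max(1,\nu)$, we have $\|(I-P_J)\V^{\bar\nu}\|\le MJ^{-a\bar\nu}$ for all $J\ge1$.
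\end{enumerate}
The second part of \ref{C4} holds if $\V\varphi_j=\lambda_j\varphi_j$ with $\lambda_j\le j^{-a}$. It does not require known eigenfunctions or gaps between eigenvalues. Below, $c$ and $C$ are positive constants that may change from line to line and depend on neither $n$ nor the model.

\begin{Lemma}\label{lem:match}
Assume \eqref{eq:M} and \ref{C1}--\ref{C3}. Consider $\lfloor n/4\rfloor$ independent trials, each giving either a record with sub-probability density \eqref{eq:density} or nothing. The total variation distance between their law and that of the output of Algorithm~\ref{alg} tends to zero uniformly.
\end{Lemma}

\begin{proof}
Each response class has probability at least $cn^{-2/3}$. By Chernoff's bound, all partners exist except with probability $Cn^{2/3}\exp(-cn^{1/3})$.

Placing the visits at random is equivalent to placing all $L$ appointments at random and erasing the missed ones. Given all responses, the slots of different subjects are independent. Slot 1 of a subject with response $y$ has a law $\mathsf Q_y$ with density $\kappa_1f(t)g(t,w,y)\phi_t(w\mid y)$ and an atom at ``empty''. The atom has mass at least $1-\kappa_1\ge1/2$. By \ref{C2} and \ref{C3}, the square root of the density is Lipschitz in $y\in[-1,1]$ as an element of $L^2$. So are the mass of the atom and its square root. Hence the squared Hellinger distance between $\mathsf Q_y$ and $\mathsf Q_{y'}$ is at most $C(y-y')^2$.

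Replace the slot of the partner of each subject $i$ by an independent draw from $\mathsf Q_{Y_i}$. Given the responses, this changes the joint law by a squared Hellinger distance of at most $Cn\cdot n^{-4/3}\to0$. After the replacement, the trials are independent and follow \eqref{eq:density}.
\end{proof}

The next lemma uses a stochastic expansion of the classical kind \citep{BG}. We give the proof because we need it uniformly over designs.

\begin{Lemma}\label{lem:jack}
Let $Z_1,Z_2,\ldots$ be independent and identically distributed. Let $\ell(\vt;Z)$ be concave in $\vt$, with derivatives of each positive order uniformly bounded. Suppose that $\E\nabla\ell(\vt^*;Z)=0$ and $\E\nabla^2\ell(\vt^*;Z)\preceq-cI$. Let $\hat\vt_l$ maximize $\sum_{i\le l}\ell(\vt;Z_i)$, and put $\hat F=\sum_{i\le K}\omega_iF(\hat\vt_{im})$ as in \eqref{eq:jack}. Then
\[
|\hat F|\le C,\qquad |\E\hat F-F(\vt^*)|\le Cm^{-K/2},\qquad \E|\hat F-F(\vt^*)|^2\le C/m,
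\]
where $C$ depends only on $K$, $F$, $c$ and the bounds on the derivatives.
\end{Lemma}

\begin{proof}
The first bound is clear. Let $S(\bm u)=\E\nabla\ell(\vt^*+\bm u;Z)$, and let $S_l$ be its empirical version. Let $\bm\delta_l$ list the Taylor coefficients of $S_l-S$ at zero of orders below $K$, and write $\bm\delta_l[\bm u]$ for the corresponding polynomial. Then $\bm\delta_l$ is a mean of $l$ independent, bounded, centred vectors, and
\[
S_l(\bm u)=S(\bm u)+\bm\delta_l[\bm u]+O(|\bm u|^K).
\]
By the implicit function theorem, there is $c_1>0$ such that $S(\bm u)+\bm\delta[\bm u]=0$ has a smooth solution $\bm u=U(\bm\delta)$ on $|\bm\delta|\le c_1$, with $U(0)=0$. Both $c_1$ and the bounds on the derivatives of $U$ depend only on the listed quantities.

If $c_1$ is small and $|\bm\delta_l|\le c_1$, the empirical Hessian is $\preceq-cI/2$ on a fixed ball around $\vt^*$. Also $S_l\{U(\bm\delta_l)\}=O(|\bm\delta_l|^K)$. By concavity, $\hat\vt_l$ then exists, is unique and equals $\vt^*+U(\bm\delta_l)+O(|\bm\delta_l|^K)$. Taylor's theorem gives
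\begin{equation}\label{eq:expand}
F(\hat\vt_l)=F(\vt^*)+\mathsf P(\bm\delta_l)+O(|\bm\delta_l|^K).
\end{equation}
Here $\mathsf P$ is a polynomial of degree below $K$ with no constant term, and its coefficients are bounded and free of $l$. Equation \eqref{eq:expand} also holds when $|\bm\delta_l|>c_1$, since all its terms are bounded. The third bound follows.

Joint cumulants of order $b$ of $\bm\delta_l$ are constants times $l^{1-b}$, and those of order one vanish. So $\E\mathsf P(\bm\delta_l)$ is a fixed linear combination of $l^{-1},\ldots,l^{-(K-1)}$. The weights $\omega_i$ annihilate it, and $\E|\bm\delta_l|^K\le Cl^{-K/2}$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By Lemma~\ref{lem:match} and a maximal coupling, we may work with independent records following \eqref{eq:density}. By \ref{C3} and the choice of $B$, we have $\int_{-B}^Bg(t,w,y)\phi_t(w\mid y)\,\dd w\ge1/(2M)$ for $|y|\le1$. Thus a trial gives a record in a given cell with probability between $cN^{-2}$ and $CN^{-2}$. Since $n/N^2\asymp n^{2\epsilon}$, Chernoff's bound shows that, for small $c_0$, all cells have at least $(2R+1)Km$ records with probability tending to one. On the exceptional event, fill the cells with fresh draws. The allotted records are then independent, each with the conditional law of its cell.

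Fix a cell. The conditional density of $(w,w',y)$ is at most $C$ on the box $[-B,B]^2\times[-1,1]$. A non-zero polynomial vanishes only on a null set. By compactness of the unit sphere, the Lebesgue measure of $\{|\bm u^\top\bm q|\le x\}$ in the box therefore tends to zero as $x\downarrow0$, uniformly in $|\bm u|=1$. It follows that $\E\bm q\bm q^\top\succeq cI$. So the expected logistic log-likelihood is strongly concave on bounded sets, uniformly over cells and models.

Since $\Delta\ge\sigma_e^4$, the map $\vt(s,t)$ in \eqref{eq:logodds} is bounded and Lipschitz. The expected score at its central value is thus $O(1/N)$. For large $n$, the expected score therefore has a zero within $O(1/N)$ of that value.

Apply Lemma~\ref{lem:jack}, taking as one observation a triple of records from the three cells and adding their log-likelihoods. The vectors \eqref{eq:jack} are bounded and independent across $(j,k)$. Their variances are $O(1/m)=O(N^2/n)$. Their means differ from \eqref{eq:target} by $O(N^{-1}+m^{-K/2})=O(n^{-1/2+\epsilon})$.

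Replacing $(\bar Y,s_Y^2)$ by $(\mu_Y,\sigma_Y^2)$ changes $\hat h$ by $O_p(n^{-1/2})$ uniformly. After this replacement put $\xi_h=\hat h-\E\hat h$. When $d=1$, the averaging along a row divides the variance by $N$. The target varies by $O(1/N)$ on each step, so the stated representation holds. The square of the integral of $\psi$ over one step is at most $N^{-d}$ times the integral of $\psi^2$ there, which gives \eqref{eq:white}. Finally, $\hat\sigma_e^2$ has bias $O(n^{-1/2+\epsilon})$ and variance $O(N/n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\Pi$ is an orthogonal projection of rank $D$, then $\E\|\Pi\xi_h\|_2^2\le CD/n$ by \eqref{eq:white}. For (i), piecewise polynomials give $\|h-\Pi h\|_2\le CD^{-b/d}$, and we take $D\asymp n^{d/(2b+d)}$. For (ii), $D\le Cn^{1/3}$ and $\|\Pi\xi_h\|_\infty\le D^{1/2}\|\Pi\xi_h\|_2=O_p(n^{-1/6})$. Averaging does not increase the uniform norm of the remainder, and $\|h-\Pi h\|_\infty\le Cn^{-1/6}$.
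\end{proof}

For an orthogonal projection $E$, Jensen's inequality for spectral measures gives
\begin{equation}\label{eq:interp}
\|\V^\theta E\|\le\|\V^{\theta'}E\|^{\theta/\theta'},\qquad 0<\theta\le\theta'.
\end{equation}
The following bound is of a type familiar in regularization with a perturbed operator \citep[e.g.,][]{PV}.

\begin{Lemma}\label{lem:cut}
Let $\beta=\V^\nu u$ with $\|u\|_2\le M$. Let $\Vh$ be any self-adjoint operator of finite rank, and let $\hat c\in L^2(\mathbb{T})$. Suppose that
\[
\|\hat c-\Vh\beta\|_2\le A\lambda^{1+\nu},\qquad \|\V^{\theta-1}(\V-\Vh)\|\le A\lambda^\theta\quad(1\le\theta\le\bar\nu).
\]
Then \eqref{eq:betahat} satisfies $\|\hat\beta-\beta\|_2\le C\lambda^\nu$, with $C=C(A,M,\nu)$.
\end{Lemma}

\begin{proof}
Let $E$ be the spectral projection of $\Vh$ on $[-\lambda,\lambda]$, and put $x_\theta=\|\V^\theta E\|$. From \eqref{eq:betahat},
\[
\|\hat\beta-\beta\|_2\le\lambda^{-1}\|\hat c-\Vh\beta\|_2+\|E\beta\|_2\le A\lambda^\nu+Mx_\nu .
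\]
The identity $\V^\theta E=\V^{\theta-1}(\V-\Vh)E+\V^{\theta-1}E\Vh E$ gives $x_\theta\le A\lambda^\theta+\lambda x_{\theta-1}$ for $1\le\theta\le\bar\nu$. Hence $x_1\le(A+1)\lambda$, and $x_\theta\le(A+1)\lambda^\theta$ for $\theta\le1$ by \eqref{eq:interp}. Iterating the recursion yields $x_\nu\le C\lambda^\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
(i) Write $P=P_J$. We have $(J/n)^{1/2}\asymp\lambda^{1+\nu}$ and $n^{-1/2+\epsilon}\log n=o(\lambda^{1+\nu})$. So the remainders in Theorem~\ref{thm:noise} are negligible in every bound below. By \ref{C4} and \eqref{eq:interp}, $\|(I-P)\V^\theta\|\le C\lambda^\theta$ for $0\le\theta\le\bar\nu$. Now
\[
\hat c-\Vh\beta=P(\hat v_C-v_C)+(P\V P-\Vh)\beta+P\V(I-P)\beta .
\]
Apply \eqref{eq:white} to $\varphi_j$, $\varphi_j\otimes P\beta$ and $P\beta\otimes\varphi_j$ for $j\le J$. This shows that the first two terms are $O_p\{(J/n)^{1/2}\}$ in $L^2$. The third is at most $M\|\V(I-P)\|\,\|(I-P)\V^\nu\|\le C\lambda^{1+\nu}$.

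Next we use the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp}. It states that independent centred $J\times J$ matrices $\mathbf Z_i$ with $\|\mathbf Z_i\|\le b$ and $\max(\|\sum\E\mathbf Z_i\mathbf Z_i^\top\|,\|\sum\E\mathbf Z_i^\top\mathbf Z_i\|)\le\varsigma^2$ satisfy
\[
\Pr\Big(\Big\|\sum\mathbf Z_i\Big\|\ge x\Big)\le2J\exp\{-x^2/(2\varsigma^2+2bx/3)\}.
\]
Let $\bm p_j=(\int_{I_j}\varphi_l)_{l\le J}$. Bessel's inequality gives $\sum_j\bm p_j\bm p_j^\top\preceq I/N$, whence $|\bm p_j|^2\le1/N$ and $\sum_j|\bm p_j|^2\le J/N$. If $\xi_{jk}$ are the values of $\xi_{v_A}$, the projected noise has matrix $\sum_{j,k}\xi_{jk}\bm p_j\bm p_k^\top$. We may take $b=C/N$ and $\varsigma^2=CJ/n$. Therefore
\[
\|\Vh-P\V P\|=O_p\{\lambda^{1+\nu}(\log n)^{1/2}\}=o_p(\lambda^{\bar\nu}).
\]
For $1\le\theta\le\bar\nu$, the operator
\[
\V^{\theta-1}(\V-P\V P)=\V^\theta(I-P)+\V^{\theta-1}(I-P)\cdot(I-P)\V P
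\]
has norm at most $C\lambda^\theta$. Lemma~\ref{lem:cut} thus applies with $A=O_p(1)$, and $\lambda^\nu\asymp\rho_n$.

(ii) Take zero means, $L\equiv2$, $f\equiv1$ and $\sigma_e=\sigma_Y=1$. For an integer $J$ and signs $\iota_j$, put $\lambda=(2J)^{-a}$ and
\[
\V=\varphi_1\otimes\varphi_1+\lambda\sum_{J<j\le2J}\varphi_j\otimes\varphi_j,\qquad
\beta_\iota=\lambda^\nu J^{-1/2}\sum_{J<j\le2J}\iota_j\varphi_j .
\]
Then $v_C=\lambda\beta_\iota$ and $\sigma_\varepsilon^2=1-\lambda^{1+2\nu}\ge1/2$. The Lipschitz constants of $v_A$ and $v_C$ are at most $C\lambda J^2\le C$, so \ref{C1}--\ref{C4} hold. Given the times, the covariance matrix of $(W_1,W_2,Y)$ has eigenvalues in $[1/2,C]$ and depends on $\iota$ only through $v_C(T_1)$ and $v_C(T_2)$. The Kullback--Leibler divergence between any two sample laws is therefore at most $Cn\lambda^{2+2\nu}$.

The Varshamov--Gilbert bound gives $e^{cJ}$ slopes at mutual distance at least $c\lambda^\nu$. Take $J=\lceil C'n^{1/(2a\nu+2a+1)}\rceil$ with $C'$ large, and apply Fano's inequality \citep[Chapter~2]{Tsybakov}.
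\end{proof}

For Theorem~\ref{thm:true}(i) and (ii), we construct two models whose laws for one subject, with the schedule disclosed, are within $n^{-2}$ in total variation. The sample laws are then within $1/n$. So under one of the two models, any estimator errs by at least half the distance between the slopes with probability at least $(1-1/n)/2$. All means are zero and $\sigma_e=1$.

\begin{proof}[Proof of Theorem~\ref{thm:true}(i)]
In model $i\in\{0,1\}$ let $X(t)\equiv Z$, where $(Z,Y)$ is standard bivariate normal with correlation $i/2$. Then $\beta\equiv i/2$, and \ref{C2} and \ref{C4} hold. Let $\phi_i(x\mid y)$ be the conditional density of $Z$. Put $\theta_i(x,y)=c_1/\phi_i(x\mid y)$, with $c_1>0$ such that $\theta_0,\theta_1\le1$ on $[-2,2]^2$.

Let $\chi:\mathbb{R}\to[0,1]$ be Lipschitz, equal to one on $[-1,1]$ and zero off $[-2,2]$. Let $\psi(u)=\sin\pi u$ on $[0,1]$ and $\psi=0$ elsewhere. With $\langle\cdot\rangle$ the fractional part, set
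\[
g_i(t,x,y)=\big[\chi(x)\chi(y)\,\psi\{\langle\omega x\rangle/\theta_i(x,y)\}\big]^2 .
\]
For $\theta\le1$ we have $\int_0^1\psi(u/\theta)^{2k}\dd u=\theta\int_0^1\psi^{2k}$. Averaging over periods, we find for each $k\ge1$ and each bounded continuous $H$ that, as $\omega\to\infty$,
\begin{equation}\label{eq:weak}
\int_{\mathbb{R}} H(x)\,g_i^k\,\phi_i(x\mid y)\,\dd x\to c_1\chi(y)^{2k}\int_0^1\psi^{2k}\int_{\mathbb{R}} H\chi^{2k}.
\end{equation}
The limit is free of $i$. The functions $\sqrt{g_i}$ are Lipschitz in $y$, uniformly in $\omega$. Hence \eqref{eq:weak} is uniform in $|y|\le1$, and \ref{C3} holds for large $\omega$.

Given the schedule and $Y=y$, the density of keeping exactly the set $S$ of appointments, with values $w_\ell$, is
\[
\int_{\mathbb{R}} g_i^{|S|}(1-g_i)^{L-|S|}\prod_{\ell\in S}\phi(w_\ell-x)\,\phi_i(x\mid y)\,\dd x ,
\]
where $\phi$ is the standard normal density. Expand in powers of $g_i$. The power zero occurs only for $S=\emptyset$ and contributes one in both models. By \eqref{eq:weak} the difference of the two densities tends to zero pointwise. Dropping the factors that contain $g_i$ gives an integrable bound free of $\omega$. So the total variation distance tends to zero, and we choose $\omega=\omega(n)$ large.
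\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}(ii)]
Increasing $a$ shrinks the class, so we may assume that $a$ is an even integer. Put
\[
Q=\lceil10\log n\rceil,\qquad \eta=Q^{-14},\qquad \delta=\eta^{\kappa_0}.
\]
The constant $\kappa_0$ is chosen large at the end. The exponents $C$ in bounds of the form $\eta^{-C}$ do not depend on it.

\emph{Step 1: the two Gaussian laws.}
Let $\V_0\varphi_1=\varphi_1$ and $\V_0\varphi_j=\{\pi(j-1)\}^{-a}\varphi_j$ for $j\ge2$. Its kernel is
\[
v_0(s,t)=1+\sum_{j\ge1}(\pi j)^{-a}\{\cos\pi j(t-s)+\cos\pi j(t+s)\}.
\]
By the Fourier series of the Bernoulli polynomials, $v_0$ is a polynomial on $\{s\le t\}$. So is $v_0(s,s)v_0(t,t)-v_0(s,t)^2$, which is not identically zero. Write the latter as $(t-s)^bd_1(s,t)$, where the polynomial $d_1$ does not vanish identically on the diagonal. Choose $t_0\in(0,1/2)$ with $d_1(t_0,t_0)\ne0$.

Let $A_1=[t_0-\eta/2,t_0+\eta/2]$ and $A_2=A_1+3\eta$. Fix a non-zero smooth $\chi$ with values in $[0,1/2]$ and support in $(-1/2,1/2)$. Put $\chi_1(s)=\chi\{(s-t_0)/\eta\}$, $\chi_2(t)=\chi_1(t-3\eta)$ and
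\[
\KK=\chi_1\otimes\chi_2+\chi_2\otimes\chi_1,\qquad \V_\pm=\V_0\pm\delta\KK .
\]
Consider functions $h$ that are a constant plus a smooth function compactly supported in $(0,1)$. The map $\LL h=(-1)^{a/2}h^{(a)}+\int h$ preserves this class, and $\V_0\LL h=h$. In both models, let $v_C$ be one fixed, non-zero, non-negative smooth function supported in $(1/2,1)$, and let $\sigma_Y^2=1+\int v_C\LL v_C$.

We check the conditions. Since $\chi_i=\V_0\LL\chi_i$, we have $\KK=\V_0\KK'\V_0$ with $\KK'$ self-adjoint and $\|\KK'\|\le\eta^{-C}$. Thus $\V_0/2\preceq\V_\pm\preceq2\V_0$. So $\V_\pm$ are covariance operators with eigenvalues of exact order $j^{-a}$. With $l=\lceil\nu\rceil+1$,
\[
\V_\pm^l=\V_0^l\pm\delta\sum_{i=0}^{l-1}\V_0^i\KK\V_\pm^{l-1-i}=\V_0^l(I+\mathcal B_\pm),\qquad \|\mathcal B_\pm\|\le\delta\eta^{-C}\le\tfrac12,
\]
because $\V_0^i\KK=\V_0^l\LL^{l-i}\KK$. Hence $\|(I-P_J)\V_\pm^l\|\le2J^{-al}$. Also
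\[
\beta_\pm=\V_\pm^{l-1}(I+\mathcal B_\pm)^{-1}\LL^lv_C
\]
solves $\V_\pm\beta_\pm=v_C$. Together with \eqref{eq:interp}, this gives \ref{C4}.

The equation for $\beta_\pm$ implies $\beta_\pm=\LL v_C\mp\delta\LL\KK\beta_\pm$, so $\|\beta_\pm-\LL v_C\|_2\le\delta\eta^{-C}$. Thus $\sigma_\varepsilon^2=\sigma_Y^2-\int\beta_\pm v_C\to1$, and \ref{C2} holds. On $A_1\cup A_2$ the function $\LL v_C$ equals $\int v_C>0$, so $\|\KK\LL v_C\|_2\ge c\eta^{3/2}$. Since $\V_0(\beta_--\beta_+)=\delta\KK(\beta_++\beta_-)$ and $\|\V_0\|=1$,
\begin{equation}\label{eq:sep}
\|\beta_+-\beta_-\|_2\ge c\,\delta\eta^{3/2}.
\end{equation}
The right side is of the order of a fixed power of $1/\log n$.

\emph{Step 2: a separable expansion.}
For $s\in A_1$ and $t\in A_2$, let $\phi_\pm(x,x')$ be the density of $(X(s),X(t))$. Put
\[
p=\frac{\phi_+-\phi_-}{\phi_++\phi_-}=\tanh\Big(\frac12\log\frac{\phi_+}{\phi_-}\Big),
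\qquad\text{so that}\qquad (1-p)\phi_+=(1+p)\phi_- .
\]
For $|x|,|x'|\le Q/2$, regard $p$ as a function of
\[
z_1=\frac{s-t_0}\eta,\quad z_2=\frac{t-t_0-3\eta}\eta,\quad z_3=\sin\frac xQ,\quad z_4=\sin\frac{x'}Q,\quad z_5=\chi_1(s)\chi_2(t).
\]
All five have modulus at most $1/2$.

Now let $\bm z$ vary freely in the complex unit polydisc. There $|t-s|\ge\eta$, and $x=Q\arcsin z_3$ and $x'=Q\arcsin z_4$ have modulus at most $\pi Q/2$. The two $2\times2$ covariance matrices are polynomial in $\bm z$, are bounded, and differ by $O(\delta)$. Their determinants have modulus at least $c\eta^b$. So $\log(\phi_+/\phi_-)$ and $p$ are analytic on the polydisc and bounded by $\varrho=C\delta Q^2\eta^{-2b}$, which is small.

By Cauchy's estimates, the Taylor coefficients of $p$ satisfy $|p_{\bm k}|\le\varrho$. They are real, and they vanish when $k_5=0$. Let $\mathcal I$ be the set of $\bm k\in\{0,\ldots,Q-1\}^5$ with $k_5\ge1$. Then
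\begin{equation}\label{eq:taylor}
\Big|p-\sum_{\bm k\in\mathcal I}p_{\bm k}\bm z^{\bm k}\Big|\le C2^{-Q}
\qquad(s\in A_1,\ t\in A_2,\ |x|,|x'|\le Q/2).
\end{equation}

\emph{Step 3: the attendance functions.}
Here a bump is a non-zero smooth function with values in $[0,1]$. Let $\psi$ be a bump supported in $[3/16,5/16]$, minus its translate by $1/2$. Let $\tilde\psi$ be a bump supported in $(0,1/2)$ and equal to one on $[1/8,3/8]$, minus its translate by $1/2$.

Cut $[0,1/Q]$ into $Q^5$ equal pieces and assign a different piece to each $\bm k\in\mathcal I$. Let $\psi_{\bm k}$ and $\tilde\psi_{\bm k}$ be $\psi$ and $\tilde\psi$ rescaled to that piece and extended with period $1/Q$. Both have mean zero over a period. The mean of $|\psi_{\bm k}|$ is $\bar\psi=Q^{-5}\int_0^1|\psi|$. By construction,
\begin{equation}\label{eq:phase}
\psi_{\bm k}(x)\tilde\psi_{\bm k'}(x')=\mathbf 1\{\bm k=\bm k'\}\,|\psi_{\bm k}(x)|\qquad\text{if }|x-x'|\le Q^{-6}/16 .
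\end{equation}
Define
\begin{align*}
G_1(s,x)&=\varrho^{-1/2}\bar\psi^{-1}\sum_{\bm k\in\mathcal I}p_{\bm k}\,z_1^{k_1}\chi_1(s)^{k_5}\sin^{k_3}(x/Q)\,\psi_{\bm k}(x),\\
G_2(t,x)&=\varrho^{1/2}\sum_{\bm k\in\mathcal I}z_2^{k_2}\chi_2(t)^{k_5}\sin^{k_4}(x/Q)\,\tilde\psi_{\bm k}(x).
\end{align*}
Each $G_i$ is smooth and vanishes at times outside $A_i$. Its derivatives of orders $0,\ldots,k_0$ are at most $\varrho^{1/2}\eta^{-C}$, which tends to zero when $\kappa_0$ is large. Put $G_\pm=G_1\mp G_2$, and use $g_\pm=(1+G_\pm)/2$ in model $\pm$. These functions satisfy \ref{C3} and the restrictions in the theorem.

\emph{Step 4: averaging by the measurement error.}
By the Cauchy--Schwarz inequality, the covariance operator of $X$ given $Y$ dominates $(\sigma_\varepsilon^2/\sigma_Y^2)\V_\pm$. It therefore dominates $c_2\,\varphi_1\otimes\varphi_1$ for some $c_2>0$. So we may write $X=\zeta+X^\circ$, with $\zeta\sim\mathcal N(0,c_2)$ independent of $(X^\circ,Y)$.

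Fix the two appointment times $s$ and $t$. Given $\mathcal F=\sigma(X^\circ,Y,W_1,W_2)$, the variable $\zeta$ is normal with variance $c_3=(2+1/c_2)^{-1}$. Let $\Psi$ be smooth, bounded by one, and periodic with period $1/Q$ and mean zero. For $k,k'<Q$, the product $\sin^k\{X(s)/Q\}\sin^{k'}\{X(t)/Q\}$ is a combination of terms $e^{iu\zeta}$ with $|u|\le2$. Its coefficients are $\mathcal F$-measurable, with absolute sum at most one. Expanding $\Psi$ in a Fourier series gives
\begin{equation}\label{eq:avg}
\Big|\E\Big[\Psi\{X(s)\}\sin^k\frac{X(s)}Q\sin^{k'}\frac{X(t)}Q\,\Big|\,\mathcal F\Big]\Big|
\le\sum_{j\ne0}e^{-c_3(2\pi Q|j|-2)^2/2}\le Ce^{-cQ^2}.
\end{equation}
The same holds with $s$ and $t$ exchanged.

\emph{Step 5: comparison of the laws.}
For a bounded random variable $H$, let $\mathsf m_\pm[H]$ be the signed measure $\E_\pm[H\,\mathbf 1\{(W_1,W_2,Y)\in\cdot\}]$. Write $\approx$ for equality up to $O(n^{-3})$ in total variation, uniformly in $s$ and $t$.

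By inclusion and exclusion, the law of the observed data is a fixed linear function of four measures. They are the law of $Y$, the $(W_1,Y)$-marginal of $\mathsf m_\pm[g_\pm(s,X(s))]$, its analogue at $t$, and $\mathsf m_\pm[g_\pm(s,X(s))\,g_\pm(t,X(t))]$. By \eqref{eq:avg}, $\mathsf m_\pm[G_\pm(s,X(s))]\approx0$, and likewise at $t$. The laws of $(W_1,Y)$ and of $(W_2,Y)$ do not depend on the sign. It remains to compare
\begin{equation}\label{eq:last}
\mathsf m_\pm\big[1+G_\pm(s,X(s))\,G_\pm(t,X(t))\big].
\end{equation}
Unless one time is in $A_1$ and the other in $A_2$, neither the product in \eqref{eq:last} nor the law of $(X(s),X(t),Y)$ depends on the sign.

So let $s\in A_1$ and $t\in A_2$. Then $\var\{X(s)-X(t)\}\le C\eta=CQ^{-14}$. Outside an event of probability $Ce^{-cQ^2}$, we have $|X(s)-X(t)|\le Q^{-6}/16$ and $|X(s)|,|X(t)|\le Q/2$. All integrands here are bounded by powers of $Q$, so that event can be ignored. Using \eqref{eq:phase}, then \eqref{eq:avg} with $\Psi=|\psi_{\bm k}|-\bar\psi$, and then \eqref{eq:taylor},
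\[
\mathsf m_\pm[G_1G_2]
\approx\mathsf m_\pm\Big[\sum_{\bm k\in\mathcal I}p_{\bm k}\bm z^{\bm k}\,\frac{|\psi_{\bm k}\{X(s)\}|}{\bar\psi}\Big]
\approx\mathsf m_\pm\Big[\sum_{\bm k\in\mathcal I}p_{\bm k}\bm z^{\bm k}\Big]
\approx\mathsf m_\pm[p].
\]
Thus \eqref{eq:last} is $\approx\mathsf m_\pm[1\mp p]$. Since $v_C(s)=v_C(t)=0$, the response is independent of $(X(s),X(t))$, and it has the same law in both models. As $(1-p)\phi_+=(1+p)\phi_-$, we conclude that $\mathsf m_+[1-p]=\mathsf m_-[1+p]$. The two laws for one subject are therefore within $O(n^{-3})$, and \eqref{eq:sep} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}(iii)]
As in \citet{MVBWS}, we read the parameters from the Gaussian tails. Use the slots of Algorithm~\ref{alg} and $N=\lceil n^{1/8}\rceil$ equal bins. Fix a cell. Let $\mathbf 1_i$ indicate that the first two slots of subject $i$ are filled and that their times fall in this cell. Let $\bm Z_i$ consist of the two values and $Y_i$, and put
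\[
\hat\Lambda(\bm u)=N^2n^{-1}\sum_{i=1}^n\mathbf 1_i\exp(\bm u^\top\bm Z_i).
\]
Let $\bm\mu$ and $\boldsymbol\Sigma$ be the mean and covariance of $(W_1,W_2,Y)$ at the cell centre, before selection. Since $1/M\le g\le1$ and the parameters are Lipschitz,
\[
\E\hat\Lambda(\bm u)\asymp\exp(\bm u^\top\bm\mu+\bm u^\top\boldsymbol\Sigma\bm u/2)\qquad\text{uniformly in }|\bm u|^2\le\log n .
\]
Take $|\bm u|^2=c\log n$ with $c$ small. Applying the display at $\bm u$ and $2\bm u$ shows that
\[
\var\hat\Lambda(\bm u)/\{\E\hat\Lambda(\bm u)\}^2\le CN^2n^{-1}\exp(\bm u^\top\boldsymbol\Sigma\bm u)\le Cn^{-1/2}.
\]
Let $\bm u$ be proportional to $(1,\pm1,0)$ or $(1,0,\pm1)$. By Chebyshev's inequality and a union bound, with probability tending to one,
\[
\log\hat\Lambda(\bm u)+\log\hat\Lambda(-\bm u)=\bm u^\top\boldsymbol\Sigma\bm u+O(1)
\]
for these four vectors and all $N^2$ cells. Polarization gives step function estimates of $v_A$ and $v_C$ with uniform error $O(1/\log n)$. Symmetrize the former and apply Lemma~\ref{lem:cut} with $\lambda=(\log n)^{-1/(1+\nu)}$.
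\end{proof}

\end{document}
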